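# Collision-free Movement on Unit Disk Graphs: W[1]-Hardness for Two Main Robots and the Limits of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Collision-Free Movement to Connectivity*, $k$ main robots on a graph must reach a connected formation. Further robots act as movable obstacles, and at most $c$ moves are allowed in total. For unit disk graphs, Molter and Zehavi [arXiv 2026] gave a fixed-parameter approximation for the parameter $k+c$ that uses at most $2\cdot\mathrm{OPT}+3k$ moves. They asked whether an exact fixed-parameter algorithm exists.

We show that on unit disk graphs the problem is W[1]-hard for the parameter $c$, even if $k=2$. Unless FPT = W[1], no fixed-parameter algorithm guarantees $(1+o(1))\cdot\mathrm{OPT}+h(k)$ moves, for any function $h$ and any computable rate of convergence. For two main robots this is the exact limit: we give a $(1+\varepsilon)$-approximation in time $f(k+\mathrm{OPT})\cdot n^{O(k/\varepsilon^3)}$. Finally, for unbounded $k$, we encode any $m$ binary constraints with $c=O(m^{3/2})$ moves. Under Marx's conjecture that treewidth cannot be beaten, this excludes time $f(k+c)\cdot n^{o(c^{2/3})}$.

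## 1 Introduction

A team of robots may have to assemble in an environment that is crowded with other robots. Two classical models each capture part of this task:

1. In *coordinated motion planning*, some robots have prescribed destinations and collisions are forbidden [6, 7, 16].
2. In *movement minimization*, only a property of the final formation is prescribed and collisions are ignored [8].

Molter and Zehavi [15] combined the two in Collision-Free Movement to Connectivity (CFMC). There are $k$ *main* robots and any number of *obnoxious* robots. The main robots must end on a connected vertex set, and the total number of moves, or *energy*, may not exceed $c$.

For the parameter $k+c$, they proved that CFMC is W[1]-hard in general and fixed-parameter tractable on planar graphs. It can always be solved in time $n^{O(c)}$. On unit disk graphs they obtained a fixed-parameter approximation with energy at most $2\cdot\mathrm{OPT}+3k$ and left the exact problem open. We study the following question.

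> **How close to the optimum can a fixed-parameter algorithm get on unit disk graphs?**

Three earlier lower bounds are closest to ours. The W[1]-hardness proof of [15] uses general graphs and unboundedly many main robots. The NP-hardness proof of [15] for $k=2$ uses grids, where the problem is fixed-parameter tractable for $k+c$. Deligkas et al. [6] showed that routing a single robot to a prescribed destination is W[1]-hard for the parameter $c$, again on general graphs.

### 1.1 Our Contributions

All our lower bounds hold when the point set of the unit disk graph is part of the input. In Section 4 we answer the question of [15] in the negative, assuming FPT ≠ W[1].

**Theorem 1.** *CFMC on unit disk graphs is W[1]-hard when parameterized by $c$, even if $k=2$.*

The same reduction shows that no additive term in $k$ can bring the factor 2 down to $1+o(1)$.

**Theorem 2.** *Let $\omega:\mathbb N\to\mathbb N_{\ge1}$ be computable, nondecreasing and unbounded, and let $h$ be any function. Unless FPT = W[1], no algorithm with running time $f(k+\mathrm{OPT})\cdot n^{O(1)}$, for computable $f$, finds a solution of energy at most*
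$$\Big(1+\frac1{\omega(\mathrm{OPT})}\Big)\cdot\mathrm{OPT}+h(k)$$
*for all solvable instances on unit disk graphs. This holds even if $k=2$.*

Both theorems also hold for one main robot with a prescribed destination. This extends the hardness result of [6] to unit disk graphs.

In Section 5 we show that Theorem 2 is best possible for $k=2$: every constant factor above 1 can be achieved.

**Theorem 3.** *Given $\varepsilon\in(0,1]$ and a solvable instance on a unit disk graph with its point set, a solution of energy at most $(1+\varepsilon)\cdot\mathrm{OPT}$ can be found in time $f(k+\mathrm{OPT})\cdot n^{O(k/\varepsilon^3)}$, for a computable $f$. The same holds for clique grids with a given representation.*

Many problems on unit disk graphs can be solved with roughly the square root of the parameter in the exponent [1, 9]. In Section 6 we give evidence that CFMC is an exception when $k$ is unbounded.

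**Theorem 4.** *A binary constraint satisfaction instance $I$ with $m$ constraints can be transformed in polynomial time into an equivalent CFMC instance on a unit disk graph with $c=O(m^{3/2})$ and $k=O(m^2)$. Hence an $f(k+c)\cdot n^{o(c^{2/3})}$-time algorithm for CFMC on unit disk graphs would decide $I$ in time $g(m)\cdot|I|^{o(m)}$.*

Marx [12] conjectured that no class of constraint graphs $G$ of unbounded treewidth admits time $g(G)\cdot|I|^{o(\operatorname{tw}(G))}$. Bounded-degree expanders have treewidth $\Omega(m)$, so an algorithm as in Theorem 4 would refute this conjecture.

### 1.2 Further Related Work

With prescribed destinations, energy minimization is fixed-parameter tractable for $c$ on classes of bounded local treewidth [7]. Unit disk graphs contain large cliques and do not form such a class. Hanaka et al. [10] consider a different geometric model, in which the disks themselves move until their intersection graph is connected.

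We do not assume the Exponential Time Hypothesis, since a subexponential algorithm for 3-SAT has reportedly been announced (see [17], and [14] for lower bounds that avoid the hypothesis).

We use several known ideas. Treating free vertices as moving holes is standard [16]. Grid Tiling with inequalities, and cycles of inequalities that force equality, are due to Marx and Sidiropoulos [13]. Long paths of main robots serve as immovable anchors in [15]. We also use shifting [3, 11], color coding [2] and routing in the style of Clos networks [4].

## 2 Overview of Results and Techniques

**Hardness for two main robots (Section 4).** The graph is a long vertical strip with only $t$ free vertices. Narrow corridors can be passed only with all $t$ holes, so a traveling robot must take the holes along. Between corridors, the holes spread over parallel columns. Most columns consist of parallel paths on which a hole cannot overtake the robot without wasting moves. Overtaking is free only in one outer column, which alternates between left and right. The robot therefore crosses all columns repeatedly. It can do so without further cost exactly when the paths of the holes solve a Grid Tiling instance.

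**An approximation scheme (Section 5).** If a main robot returns to a large clique after a long walk, it can wait there while an obnoxious robot or a hole takes its place. Each main robot then visits few vertices per clique. Together with shifting, this gives a near-optimal plan described by a graph of small treewidth.

**Beyond the square root (Section 6).** We arrange cliques in a $W\times W$ array. Through each row, $\Theta(W)$ main robots move right, and through each column, $\Theta(W)$ obnoxious robots move down. Tiny differences in position keep their paths apart and act as a third dimension. We tilt some rows slightly, which lets information pass between the levels of this dimension. In this way $O(W^3)$ moves check $\Theta(W^2)$ arbitrary constraints.

## 3 Preliminaries and Known Results

We write $[s]=\{1,\dots,s\}$ and refer to [5] for parameterized complexity. Throughout, $\gamma>0$ is a sufficiently small absolute rational constant.

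**Graphs.** In a *unit disk graph*, the vertices are points in the plane, and two of them are adjacent exactly if their distance is at most 1. *Twins* are vertices placed at the same point. They can be separated without changing the graph by slightly shrinking the point set and then perturbing it.

A *clique grid* [9] is a graph partitioned into cliques, called *cells* and indexed by $\mathbb Z^2$, such that the indices of adjacent vertices differ by at most 2 in each coordinate. Half-open squares of side $1/2$ give such a partition for every unit disk graph.

**Problem definition.** An instance $(G,R,O,c)$ consists of a graph on $n$ vertices, disjoint sets $R$ and $O$ of starting vertices of main and obnoxious robots, and a budget $c$. We put $k=|R|$. In each step of a *plan*, every robot waits or *moves* along an edge. Two robots may never occupy the same vertex or traverse the same edge in the same step.

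A *solution* is a plan after which the main robots induce a connected subgraph. Its *length*, or energy, is its number of moves. OPT is the minimum length of a solution, and CFMC asks whether $\mathrm{OPT}\le c$.

**First observations.** A free vertex holds a *hole*. The *content* of a vertex is one of "main", "obnoxious" and "hole". Robots of the same kind are interchangeable, and a plan run backwards is again a plan.

The moves of one step form disjoint paths and cycles. Hence a plan can be *serialized* without changing its length: every step becomes either a *slide* of one robot into a hole, or a *rotation* along a fully occupied cycle of length at least 3.

**Observation 5.** *Let $Z$ be a set of robots, and let a vertex $v$ hold a member of $Z$ at both ends of a time interval. During the interval, members of $Z$ enter $v$ as often as they leave it. If a robot outside $Z$ visits $v$, they leave it at least once.*

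An instance of *Grid Tiling with Inequalities* consists of nonempty sets $S_{x,y}\subseteq[N]^2$ for $x,y\in[W]$. It asks for pairs $(a_{x,y},b_{x,y})\in S_{x,y}$ such that $a_{x+1,y}\le a_{x,y}$ and $b_{x,y+1}\le b_{x,y}$ whenever the indices exist.

**Theorem 6** ([13]; see also [5, Chapter 14]). *Grid Tiling with Inequalities is W[1]-hard when parameterized by $W$, with $N$ given in unary.*

## 4 Hardness for Two Main Robots

We prove Theorems 1 and 2 with one construction.

**Construction 1.** Take an instance of Grid Tiling with Inequalities and an integer $B\ge1$. Put
$$t=W+3,\quad E=W(W+1),\quad L=(E+1)(t+3),\quad d=\big(\tfrac5{13},\tfrac{12}{13}\big),\quad \delta=\frac{\gamma}{(W+N)^2}.$$
The vertices are arranged in *layers* from bottom to top. Each layer has a reference point, its *origin*. There are three gadgets.

A **tower** consists of $W+1$ *stretches* of $L$ layers each, numbered $0,\dots,W$. Between stretches $y-1$ and $y$ lies one more layer, *row* $y$. Every layer has *inner* columns $1,\dots,W$ and *outer* columns $0$ and $W+1$.

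- In row $y$, inner column $x$ has a vertex labeled $(a,b)$ for each $(a,b)\in S_{x,y}$. Column $0$ has two twins labeled $(N,-2)$. Column $W+1$ has two twins labeled $(1,N+3)$.
- In a layer of stretch $y$, each inner column has a vertex labeled $b$ for each $b\in[N]$. Column $0$ has a vertex labeled $-2$, and column $W+1$ has one labeled $N+3$. One outer column is *wide*, meaning that its vertex gets a twin. This is column $0$ for even $y$ and column $W+1$ for odd $y$.

Relative to the origin, a vertex of column $x$ with label $(a,b)$ or $b$ is placed at
$$\big(x(1-\tfrac\delta2),\,0\big)+\delta\big(a,\tfrac{b-5a}{12}\big)\qquad\text{or}\qquad\big(x(1-\tfrac\delta2),\,0\big)+\delta\big(\tfrac b5,\,0\big),$$
respectively. Inside a stretch, the origin advances by $(0,1)$ per layer. Into and out of a row, it advances by $(1-\delta/26)\,d$.

A **hall** has $2W+3$ layers. Each layer has a clique of $t+1$ twins at each of the horizontal offsets $0,\frac12,1,\dots,W+1$ from its origin.

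A **corridor** has $t+1$ layers, each with a single vertex at its origin. These vertices are $p_0,\dots,p_t$ from bottom to top.

A *block* is the sequence hall, tower, hall, tower, hall, tower, hall, corridor. We stack $B$ blocks and add a final layer with one vertex at its origin. Whenever two consecutive layers do not belong to the same tower, the origin advances by $(0,3/4)$.

One clique of the lowest layer holds the main robot $r_1$ and $t$ holes. The final vertex holds the main robot $r_2$. All other vertices hold obnoxious robots. This completes the construction.

Let $D$ be the number of layers of a block, and put
$$C=(t+2)D+3E+2=O(W^5).$$

**Lemma 7.** *Every edge joins equal or consecutive layers. Inside a tower, the following hold.*

1. *Edges between layers stay in one column. Edges inside a layer join equal or consecutive columns.*
2. *Vertices of one column in consecutive layers of a stretch are adjacent exactly if their labels agree.*
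3. *A row vertex and a vertex of the same column in a neighboring layer are adjacent exactly if the $b$-value of the upper one is at most that of the lower one.*
4. *In a row, $(a,b)$ in column $x$ is adjacent to $(a',b')$ in column $x+1$ exactly if $a'\le a$.*
5. *In a stretch, no edge joins an outer column to an inner column.*

*Proof.* Nonconsecutive layers have vertical distance greater than 1. Up to small errors, different columns of consecutive tower layers have squared distance at least $(8/13)^2+(12/13)^2=208/169$. Nonconsecutive columns of one layer have distance close to 2 or more. This proves the first sentence and (1).

In (2), the squared distance is $1+\delta^2(b'-b)^2/25$.

For (3), both $\delta(a,\frac{b-5a}{12})$ and $\delta(\frac b5,0)$ have inner product $\delta b/13$ with the unit vector $d$. If $b'$ belongs to the upper vertex, the squared distance is therefore
$$1+\tfrac\delta{13}\big(2(b'-b)-1\big)+O(\delta^2N^2).$$
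In (4), it is $1+\delta(2(a'-a)-1)+O(\delta^2N^2)$. In both cases the term linear in $\delta$ dominates the error.

In (5), the distance is at least $1-\delta/2+3\delta/5>1$. ∎

A *cut* is the set of edges between two consecutive layers. A move inside a layer is *flat*.

**Lemma 8.** *If the tiling instance has a solution, then $\mathrm{OPT}\le BC$.*

*Proof.* We say that a hole *climbs* an edge when the obnoxious robot at the upper end slides down into it.

Suppose that $r_1$ and a hole, its *escort*, are in a clique that is completely joined to a clique of size at least 2 in the next layer. Then both can advance. The hole climbs, $r_1$ slides into it, and the hole left by $r_1$ climbs to another vertex of the upper clique. This takes one upward and two downward moves. The other $t-1$ holes climb on their own, so passing a cut takes $t+2$ moves in total.

*Halls.* Cliques of consecutive hall layers are completely joined if their offsets differ by at most $1/2$. So each hole, and $r_1$ with its escort, can get from any bottom clique to any top clique. Nobody is blocked, because every clique has $t+1$ vertices. Next to a tower, the clique at offset $x$ is completely joined to column $x$ of the nearest tower layer.

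*Towers.* We send $r_1$ with its escort into column $0$, one hole into each inner column, and two holes into column $W+1$. For $y=1,\dots,W$, all of them advance to row $y$:

- $r_1$ and its escort use the wide column of stretch $y-1$;
- the two holes in the other outer column climb one after the other;
- the hole in inner column $x$ climbs through the vertices labeled $b_{x,y}$ to the vertex $(a_{x,y},b_{x,y})$, which Lemma 7(2, 3) allows.

By Lemma 7(4), $r_1$ can now walk through the holes of row $y$ to the opposite outer column, using $W+1$ flat moves. There it finds a new escort, and it leaves two holes in the outer column it came from. The last stretch is passed in the same way, using the labels $b_{x,W}$. Each tower thus needs $E$ flat moves.

*Corridors.* We gather $r_1$ and all holes in the clique directly below $p_0$. The holes climb to $p_1,\dots,p_t$. A triangle rotation brings $r_1$ to $p_0$, and it slides up to $p_t$. A second triangle rotation brings it into the clique directly above $p_t$, and the holes climb from $p_0,\dots,p_{t-1}$ into that clique. Each cut involved is crossed once upward and $t+1$ times downward, and there are two flat moves.

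We stop when $r_1$ reaches the top of the last corridor, next to $r_2$. At most $B((t+2)D+3E+2)$ moves have been made. ∎

For the converse, we *charge* each move to the block containing its higher endpoint. A flat move is charged to the block of its layer.

**Lemma 9.** *Suppose the tiling instance has no solution. Consider any plan, from any placement with exactly $t$ holes, in which a robot $r$ starts below the corridor of block $i-1$ and reaches the top of the corridor of block $i+1$. Then at least $C+1$ moves are charged to block $i$.*

*Proof.* **All holes travel with $r$.** When $r$ traverses a corridor upward, there is a period in which it stays in the corridor, starting at $p_0$ and ending at $p_t$. No robot can pass $r$ in this period. So the number of robots above $r$ is constant, while the number of vertices above $r$ drops by $t$. Hence all $t$ holes are above $r$ at the start of the period and below $r$ at its end.

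We thus obtain times $\tau_0<\tau_1$ such that $r$ and all holes are below block $i$ at time $\tau_0$ and above it at time $\tau_1$. From now on we count only moves between these times. Observation 5 applies to every vertex of block $i$, with $Z$ the set of all robots other than $r$.

Consider one of the $D$ cuts charged to block $i$. It is crossed downward exactly $t$ more times than upward, and $r$ crosses it upward. So it is crossed at least $t+2$ times. Call it *clean* if equality holds. A clean cut is crossed once by $r$ and $t+1$ times, always downward, by other robots.

The *excess* of a tower is the number of flat moves in its layers, plus the number of crossings beyond $t+2$ summed over all cuts incident with its layers. We show that each of the three towers has excess at least $E+1$. This gives at least $(t+2)D+3E+3=C+1$ moves. So assume that some tower has excess at most $E$.

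**The robot visits every wide column.** Divide a stretch into $E+1$ groups of $t+3$ consecutive layers. Some group has no flat move and only clean internal cuts. In this group, $r$ passes along a path $v_0,\dots,v_{t+2}$ with one vertex per layer, and other robots leave $v_1,\dots,v_{t+1}$ only downward. We claim:

> $(*)$ For some $j\in[t+1]$, another robot moves down from $v_j$ to a vertex different from $v_{j-1}$.

Just before $r$ moves from $v_0$ to $v_1$, one of $v_1,\dots,v_{t+1}$ is occupied, because there are only $t$ holes. If $(*)$ failed, its occupant could move only along the path towards $r$, and $r$ could never reach $v_{t+1}$. This proves $(*)$.

By $(*)$, the vertex $v_j$ has two neighbors in the layer below. By Lemma 7(1, 2), it lies in the wide column.

The chosen cuts are crossed only once by $r$. So its visits to the wide columns occur in the order of the stretches, and it stays in the tower between them. Consecutive visits are on opposite sides and require at least $W+1$ flat moves. This already accounts for an excess of $W(W+1)=E$. Consequently:

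- all cuts incident with the tower are clean;
- no robot other than $r$ makes a flat move in the tower;
- between consecutive visits, $r$ makes exactly $W+1$ flat moves, each advancing by one column.

**Each inner column carries one path.** By Observation 5, the moves of the other robots decompose into $t+1=W+4$ downward paths through the tower. These paths may overlap, and each stays in one column. Every tower vertex visited by $r$ lies on one of them.

Each inner column is visited by $r$ and so contains a path. Each outer column is wide in some stretch. There, $v_{j-1}$ and the endpoint of the move in $(*)$ are distinct vertices of one layer, and both lie on paths. So each outer column contains at least two paths. As there are only $W+4$ paths, each inner column contains exactly one.

**The robot crosses along the rows.** Suppose that $r$ moves up from $u$ to $v$ inside an inner column. Both vertices lie on the unique path of that column. So the occupant of $v$ at time $\tau_0$ moves to $u$, and it does so strictly before the move of $r$, because swaps are forbidden. Only one robot other than $r$ leaves $u$, namely the occupant of $u$ at time $\tau_0$. Hence the robot from $v$ stays on $u$. This contradicts $r$ being on $u$ just before its move.

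By Lemma 7(5), $r$ can enter an inner column from an outer one only in a row. Therefore, between stretches $y-1$ and $y$, it crosses all inner columns within row $y$. Let $(a_{x,y},b_{x,y})\in S_{x,y}$ be the vertex it visits in column $x$.

Lemma 7(4) gives $a_{x+1,y}\le a_{x,y}$. The unique path of column $x$ contains the vertices chosen in rows $y$ and $y+1$, and it has a constant label $b$ between them. Lemma 7(3) gives $b_{x,y+1}\le b\le b_{x,y}$. So the tiling instance has a solution, a contradiction. ∎

**Lemma 10.** *If the tiling instance has no solution and $B\ge10(C+1)$, then $\mathrm{OPT}\ge BC+B/2$.*

*Proof.* Take a solution in which $r_1$ ends in block $j$, counting the final vertex as part of block $B$. Then $r_2$ ends at most one layer higher.

Lemma 9 applies to $r_1$ for $2\le i\le j-2$. In the reversed plan, it applies to $r_2$ for $j+2\le i\le B-1$. Reversal does not change the charges. So the length is at least $(B-5)(C+1)\ge BC+B/2$. ∎

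*Proof of Theorem 1.* Use Construction 1 with $B=10(C+1)$ and $c=BC=O(W^{10})$. It takes polynomial time. The theorem follows from Lemmas 8 and 10 and Theorem 6. ∎

*Proof of Theorem 2.* We may assume that $f$ is nondecreasing. Compute $x_0$ with $\omega(x_0)\ge4C$, and choose $B\ge10(C+1)$ with $B>4(x_0+h(2))$. This $B$ depends computably on $W$ alone.

Run the supposed algorithm on Construction 1, and stop it after the time guaranteed for $\mathrm{OPT}\le BC$. If the tiling instance has a solution, then $\mathrm{OPT}/\omega(\mathrm{OPT})\le x_0+B/4$. The algorithm then returns a solution of length less than $BC+B/2$. Otherwise no such solution exists, by Lemma 10. This decides the tiling instance in fixed-parameter time. ∎

For the version with a prescribed destination, make $r_2$ obnoxious and require $r_1$ to reach the top of the last corridor. Lemma 8 is unchanged, and Lemma 9 applies to blocks $2,\dots,B-1$. Both proofs carry over.

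## 5 An Approximation Scheme for Few Main Robots

We now prove Theorem 3. Fix a clique grid instance with budget $c$. We find a solution of length at most $(1+\varepsilon)c$ whenever $\mathrm{OPT}\le c$.

Consider the graph of the edges used by a solution of length at most $c$. Moves in its components that avoid $R$ can be omitted. We may therefore delete all vertices at distance more than $c$ from $R$, which leaves $O(k(c+1)^2)$ cells.

Put $\lambda=\lceil38/\varepsilon\rceil$ and $\mu=k+3c+1$. We *mark* the following vertices:

- $\mu$ vertices of every cell, or all of them if there are fewer;
- for every two cells, the endpoints of a matching between them that has $\mu$ edges, or is maximal with fewer edges.

The number of marked vertices is bounded by a function of $k+c$.

If $u,v,w$ lie in one cell, we can *exchange* the contents of $u$ and $v$ with at most three moves on this triangle, preserving the content of $w$. The only nontrivial case is that $u$ and $v$ hold robots of different kinds. If $w$ is free, we use three slides. Otherwise one of the two rotations of the triangle works.

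**Lemma 11.** *If $\mathrm{OPT}\le c$, then there are a solution of length at most $(1+\varepsilon)c$ and a partition of $\mathbb Z^2$ into squares of $\lambda\times\lambda$ cells such that*

1. *main robots visit at most $k\lambda$ unmarked vertices of each cell, and*
2. *every move between different squares has a marked endpoint.*

*Proof.* We modify a solution of length at most $c$. Call a vertex *fresh* if it is not in $R$, is not an endpoint of a move, and has not been chosen earlier in this proof. Initially at most $k+2c$ vertices are not fresh, and we will choose at most $18c/\lambda\le c$ more. So fewer than $\mu$ vertices are ever unavailable, and all choices below are possible.

*Removing long excursions.* Let $u_0,\dots,u_p$ be the walk of a main robot $r$, and scan it from the start. Suppose that the current vertex $u_i$ lies in a cell with more than $\mu$ vertices, and that the last index $j$ with $u_j$ in this cell satisfies $j\ge i+\lambda$. Then we call $u_i,\dots,u_j$ an *excursion* and resume the scan at $j+1$.

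For each excursion, choose fresh marked vertices $w,w'$ in its cell. When $r$ is at $u_i$, exchange the contents of $u_i$ and $w$ using $w'$. If this puts an obnoxious robot on $u_i$, that robot performs the excursion. If it puts a hole there, we omit the moves of the excursion. At its end, we exchange the contents of $u_j$ and $w$.

Consider a cell with unmarked vertices and the first scanned index $i$ in it. If an excursion starts at $i$, then $r$ now visits at most two unmarked vertices of the cell. Otherwise its remaining visits have indices in $[i,i+\lambda)$. Treating all main robots in this way gives (1). There are at most $c/\lambda$ excursions, so at most $6c/\lambda$ moves are added, all inside cells.

*Shifting.* Consider the $\lambda$ diagonal shifts of a partition into $\lambda\times\lambda$ squares. Each move joins different squares for at most four shifts. Fix a shift for which at most $4c/\lambda$ moves do so.

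Let $u\to v$ be such a move with both endpoints unmarked. The marked matching between the two cells is not maximal, so it has $\mu$ edges. Choose one, $u'v'$, with fresh endpoints, where $u'$ is in the cell of $u$. Also choose one more fresh marked vertex in each cell for the exchanges.

Just before the step containing $u\to v$, exchange the contents of $u$ and $u'$. In the step, replace $u\to v$ by advancing the robots on $u,u',v'$ one edge along the path $u,u',v',v$. Just afterwards, exchange the contents of $v'$ and $v$.

All contents are now as in the old plan. At most 8 moves were added, and main robots visit no new unmarked vertex. Repeating this gives (2). In total we added at most $38c/\lambda\le\varepsilon c$ moves. ∎

Next we remove the dependencies between obnoxious robots that use the same vertex. Take a serialized solution and omit all rotations without a main robot. Let $U$ be the set of vertices visited by main robots, including $R$. The *pattern* of the solution is the following graph.

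- Every $v\in U$ has one node.
- Every $v\notin U$ has one node for each rotation through $v$. The slides at $v$ are paired in time order, the first with the second and so on, and each pair gets a node. A final unpaired slide also gets a node.
- Every move gives an edge between the corresponding nodes. We add the edges of a spanning tree of the final formation.

Nodes of vertices outside $U$ have degree at most 2. A *placement* is a homomorphism from the pattern to $G$ that preserves initial contents and gives different images to nodes of different vertices.

**Lemma 12.** *Given a solution on any graph with $k$ main robots and a placement of its pattern in $G$, one can compute in polynomial time a solution in $G$ that is no longer.*

*Proof.* We replay the steps on the images and maintain the following invariant.

- For $v\in U$, the image has the current content of $v$.
- If an odd number of slides has occurred at $v\notin U$, the image of the node of the latest slide has the current content of $v$.
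- Every other vertex of $G$ has its initial content.

A vertex outside $U$ has its initial content after an even number of slides. So each slide can be replayed directly, and the invariant is preserved.

A rotation is mapped to a cycle of $G$ that contains a main robot. On this cycle, the images of vertices outside $U$ hold obnoxious robots or holes. Advance all robots on the cycle by one edge.

Now let $w_1,\dots,w_j$ be a maximal run of previously free vertices, followed by $w_{j+1}$. The robot that entered $w_1$ is obnoxious, and $w_2,\dots,w_{j+1}$ are free. Slide this robot to $w_{j+1}$. After treating all runs, the invariant holds again, and the number of moves equals the length of the cycle.

At the end, all $k$ main robots occupy the image of the spanning tree. ∎

*Proof of Theorem 3.* Consider the pattern of the solution from Lemma 11. Delete the nodes of marked vertices and the $k$ nodes of the final formation. Every remaining component belongs to a single square, so it has at most $k\lambda^3$ nodes of degree greater than 2. Hence the pattern without the nodes of marked vertices has treewidth at most $k\lambda^3+k+2$.

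The algorithm enumerates all of the following:

- graphs on a set $T$ of at most $k+4c$ vertices, with initial contents that include exactly $k$ main robots;
- serialized solutions of length at most $(1+\varepsilon)c$ on them, with their patterns;
- assignments of some vertices of $T$ to marked vertices of $G$.

The number of choices is bounded by a function of $k+c$. We keep those for which the unassigned part of the pattern satisfies the treewidth bound.

By color coding [2], we can compute in time $f(|T|)\cdot n^{O(1)}$ a family of colorings $V(G)\to T$ such that every injection $T\to V(G)$ is inverted by some member. For each coloring, we allow a node of $v\in T$ only images with color $v$ and with the initial content of $v$. Nodes of assigned vertices have prescribed images, so they only restrict the images of their neighbors. Dynamic programming over a tree decomposition finds a homomorphism with these restrictions, if there is one, in time $n^{O(k\lambda^3)}$.

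Every such homomorphism is a placement and yields a solution by Lemma 12. If $\mathrm{OPT}\le c$, the solution from Lemma 11 shows that some choice succeeds. Trying $c=0,1,2,\dots$ proves the theorem. ∎

## 6 Beyond the Square Root

We prove Theorem 4 through an intermediate problem, *Layered Tiling*. An instance consists of:

- integers $W,H,N$;
- slopes $\sigma_1,\dots,\sigma_W\in\{0,1\}$ with $\sigma_W=0$;
- a nonempty set $S(x,y,h)\subseteq\{-N,\dots,N\}^2$ for each *site* $(x,y,h)\in[W]^2\times[H]$.

We call $x$, $y$ and $h$ the column, row and level of the site. For $1\le z\le H-\sigma_yW$, the *lane* $(y,z)$ is the sequence of sites $(x,y,z+\sigma_yx)$ for $x=1,\dots,W$. The *shaft* $(x,h)$ is the sequence of sites $(x,y,h)$ for $y=1,\dots,W$.

The task is to select a pair $(a,b)$ from the set of every site so that $a$ is nonincreasing along every lane and $b$ is nonincreasing along every shaft.

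**Lemma 13.** *A binary constraint satisfaction instance with $m$ constraints can be transformed in polynomial time into an equivalent Layered Tiling instance with $W=O(\sqrt m)$, $H=2W$ and polynomially bounded $N$.*

*Proof.* We may assume that all relations are nonempty. Replace each variable by one copy per occurrence, joined in a path of equality constraints. There are now at most $2m$ variables, each in at most three constraints. Divide them into $p=\lceil\sqrt{2m}\,\rceil$ groups of size at most $p$.

Each group meets at most $3p$ constraints. So we can greedily color the constraints with $q=6p$ colors such that constraints meeting a common group have different colors. Each color is then used at most $p$ times.

For each constraint $e$, introduce a variable whose values are the pairs allowed by $e$. If $e$ has color $g'$ and meets group $g$, introduce also a *link* variable $(g,g')$ with the same values. Require the link to equal the variable of $e$ and to agree with the endpoints of $e$ in group $g$. These requirements replace the old constraints and give an equivalent instance. Encode all domains as subsets of $[M]$, with $M$ polynomially bounded.

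Put $W=4q+2$, $H=2W$ and $N=5Mq$. Rows $2p+2,\dots,4p+1$ have slope 1, and all other rows have slope 0. Each variable gets a *rectangle* of two lanes and two shafts.

- The $i$th variable of group $g$ uses the lanes with $z=2q+2g$ in rows $2i$ and $2i+1$.
- The constraints of color $g'$ get distinct numbers $i\in\{p+1,\dots,2p\}$. The variable of constraint $i$ uses the lanes with $z=2g'-1$ in rows $2i$ and $2i+1$.
- In both cases, the shafts are those through the ends of the lanes, in columns $1$ and $W$. We set $(\alpha,\beta)=(0,-2Mi)$.
- The link $(g,g')$ uses the shafts at level $2q+2g$ in columns $2j$ and $2j+1$, where $j=q+g-g'$. Its lanes are those at the same level in rows $1$ and $W$. We set $(\alpha,\beta)=(-2Mj,0)$.

The four corner sites of a rectangle allow the following pairs, where $v$ ranges over the domain of the variable.

| | left | right |
|---|---|---|
| top | $(\alpha-v,\ \beta-v)$ | $(\alpha-v,\ \beta+v)$ |
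| bottom | $(\alpha+v,\ \beta-v)$ | $(\alpha+v,\ \beta+v)$ |

The right shaft of link $(g,g')$ meets the bottom lane of every variable of group $g$. It also meets the bottom lane of every constraint of color $g'$, because $(2g'-1)+(2j+1)=2q+2g$. For each requirement between a variable and a link, the site where they meet allows exactly the compatible pairs (value of the variable, value of the link). All remaining sites allow all pairs.

Suppose that the tiling instance has a solution. The four sides of a rectangle force its corner values to satisfy
$$v_{\text{bottom left}}\ge v_{\text{bottom right}}\ge v_{\text{top right}}\ge v_{\text{top left}}\ge v_{\text{bottom left}}.$$
So they have a common value $v$. For a link, $b=v$ along the right shaft. For any other variable, $a=v$ along the bottom lane. Hence these values meet all requirements.

Conversely, a satisfying assignment selects a pair at every restricted site. In rows and columns other than $1$ and $W$, the selected $a$-values are constant along each lane, and the selected $b$-values are constant along each shaft. In rows and columns $1$ and $W$, they are nonincreasing by the choice of $\alpha$ and $\beta$. We extend them monotonically to the unrestricted sites, where the two coordinates can be chosen independently. ∎

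**Construction 2.** Take an instance from Lemma 13. Put $K=W+H+N$, $\delta=\gamma/K^2$ and $\sigma_0=0$.

The *core* consists of the following cliques $Q_{x,y}$, whose vertices have labels $(h,a,b)$.

- For $x,y\in[W]$, the clique $Q_{x,y}$ has a vertex $(h,a,b)$ for each $h\in[H]$ and $(a,b)\in S(x,y,h)$. It holds an obnoxious robot.
- $Q_{0,y}$ has a vertex $(z,N,0)$ for each lane $(y,z)$. It holds a main robot.
- For $x\in[W]$, the clique $Q_{x,0}$ has a free vertex $(h,0,N)$ for each $h\in[H]$.

The vertex $(h,a,b)$ of $Q_{x,y}$ is placed at
$$\Big(x-\delta^2\sigma_y\big(h-\tfrac x2\big)+\delta^3\big(a-\tfrac x2\big),\ \ y+\delta h+\delta^3\big(b-\tfrac y2\big)\Big).$$

Around the core we attach straight *arms* $u_0,u_1,\dots$, each with a *load* $s$.

- For $y\in[W]$, a left arm starts at $(-0.7,\,y)$ and a right arm starts at $(W+0.7,\,y)$. Their load is the number of lanes in row $y$.
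- For $0\le x\le W$, a top arm starts at $(x,\,W+0.7)$. Its load is $H$ for $x\ge1$ and $0$ for $x=0$.

The arms extend to the left, to the right and upward, respectively. For $i\ge1$, the distance from $u_0$ to $u_i$ is $i$ if the arm's index $x$ or $y$ is even, and $i-\frac12$ otherwise.

Put $\Lambda=W+2H+2$. Every arm ends at $u_{\Lambda+c+1}$, where $c$ is defined below. In left and top arms, $u_\Lambda$ is replaced by $s+1$ twins, and $u_0,\dots,u_{s-1}$ hold obnoxious robots. In right arms, $u_0,\dots,u_{s-1}$ are free. All other arm vertices hold main robots.

Let $F$ consist of one vertex at every position of every arm. Define two potentials:

| vertex | $\varphi$ | $\psi$ |
|---|---|---|
| in $Q_{x,y}$ | $x$ | $-y$ |
| $u_i$ of left arm $y$ | $-i$ | $-y-1-s+\lvert i-s\rvert$ |
| $u_i$ of top arm $x$ | $x-i$ | $-W-1-s+\lvert i-s\rvert$ |
| $u_i$ of right arm $y$ | $W+1+i$ | $-y$ |

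We extend them to sets by summation and put
$$c=\big(\varphi(F)-\varphi(R)\big)+\big(\psi(\text{core})-\psi(O)\big).$$
Vertices beyond $u_\Lambda$ cancel, so this definition is not circular. This completes the construction.

Only $O(W^2)$ terms in $c$ do not cancel, and each has absolute value $O(W)$. Thus $c=O(W^3)$ and $k=O(W^4)$. The loads are chosen so that $|R|=|F|$ and $|O|=|\text{core}|$.

**Lemma 14.** *Edges between different core cliques join only horizontal or vertical neighbors, and the following hold.*

1. *$(h,a,b)\in Q_{x,y}$ is adjacent to $(h',a',b')\in Q_{x+1,y}$ exactly if $h'=h+\sigma_y$ and $a'\le a$.*
2. *$(h,a,b)\in Q_{x,y}$ is adjacent to $(h',a',b')\in Q_{x,y+1}$ exactly if $(h',b')\le(h,b)$ lexicographically.*
3. *Up to twins, each arm is an induced path that is attached to the rest of the graph only at $u_0$. The vertices $u_0$ induce a path around the core. The neighbors of each $u_0$ in the core are exactly the vertices of the nearest clique.*

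*In particular, $\varphi$ and $\psi$ change by at most 1 along every edge.*

*Proof.* Every vertex of $Q_{x,y}$ is within $O(\gamma)$ of $(x,y)$, which gives the first claim. Put $\Delta=h'-h$. The squared distances in (1) and (2) are, respectively,
$$1+\delta^2(\Delta-\sigma_y)^2+\delta^3(2a'-2a-1)+O(\delta^4K^2),$$
$$(1+\delta\Delta)^2+\delta^3(2b'-2b-1)+O(\delta^4K^2).$$
Both statements follow from the choice of $\delta$.

For (3), neighboring parallel arms lie on lines at distance exactly 1, and only their first vertices are aligned. At the two corners, the first vertices have distance $0.7\sqrt2<1$. Each $u_0$ has distance about $0.7$ from its nearest clique. All other distances between arms and the core, or between arms on different sides, exceed $1.1$. The last statement can now be read from the table. ∎

**Lemma 15.** *The Layered Tiling instance has a solution if and only if $\mathrm{OPT}\le c$.*

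*Proof.* $(\Rightarrow)$ For $y=1,\dots,W$, do the following.

1. In every shaft, slide the obnoxious robot on the selected vertex of row $y$ down into the hole of the same level in row $y-1$. All selected vertices of row $y$ are now free.
2. Send the main robots of $Q_{0,y}$ along the selected vertices of their lanes into the right arm, filling $u_{s-1},\dots,u_0$ in this order.
3. Move the obnoxious robots of the left arm into $Q_{0,y}$.

Then move the obnoxious robots of the top arms into the holes of row $W$. Finally, in every left and top arm, repeat the following $s$ times: slide all main robots before $u_\Lambda$, and one robot on a twin of $u_\Lambda$, one edge towards $u_0$.

The main robots now occupy $F$, up to the choice of twins, and $F$ is connected. The obnoxious robots fill the core. Every main move raised $\varphi$ by 1 and every obnoxious move raised $\psi$ by 1, so the length is $c$.

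$(\Leftarrow)$ Take a solution of length at most $c$. In each arm, one of the last $c+1$ robots never moves, and the robots beyond it are trapped. So the last vertex of each arm holds a main robot at the end. By Lemma 14(3) and connectivity, so does every position of every arm. Since $|R|=|F|$, the final formation is $F$, up to the choice of twins.

The obnoxious robots therefore end in the core, where $\psi\le0$, or on twins of some $u_\Lambda$, where $\psi\ge1$. As $|O|=|\text{core}|$, their final potential is at least $\psi(\text{core})$, with equality only if they fill the core. The definition of $c$ now forces three facts:

- the obnoxious robots fill the core at the end;
- every main move raises $\varphi$ by 1;
- every obnoxious move raises $\psi$ by 1.

Thus a main robot in the core can move only to the right. By Lemma 14(1), the robot starting at $(z,N,0)\in Q_{0,y}$ visits one vertex at each site of lane $(y,z)$, with nonincreasing $a$.

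Fix a column $x\in[W]$. Obnoxious robots enter it only from its top arm and then move only downward. By Observation 5, their moves decompose into $H$ paths, one ending at each vertex of $Q_{x,0}$. These paths contain every vertex of the column that a main robot visits. By Lemma 14(2), the level of a path is nonincreasing in $y$.

Since $\sigma_W=0$, main robots visit all $H$ levels of $Q_{x,W}$. So the paths have levels $1,\dots,H$ both in row $0$ and in row $W$. Comparing the sums shows that every path keeps its level.

Hence every shaft is followed by exactly one path, and $b$ is nonincreasing along it. At each site, select the vertex of that path. A main robot passing the site must use this same vertex, so $a$ is nonincreasing along every lane. ∎

*Proof of Theorem 4.* Combine Lemma 13, Construction 2 and Lemma 15. Since $W=O(\sqrt m)$, we obtain $c=O(m^{3/2})$ and $k=O(m^2)$. ∎

## 7 Conclusion

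Unless FPT = W[1], the exact algorithm of [15] for planar graphs has no counterpart on unit disk graphs. Under the same assumption, for two main robots, fixed-parameter algorithms achieve every constant approximation factor above 1 but not the factor 1. Two questions remain open.

- Can the exponent in Theorem 3 be made independent of $k$? For unbounded $k$, our results leave a gap between $1+o(1)$ and the factor 2 of [15].
- Can CFMC on unit disk graphs be solved in time $f(k+c)\cdot n^{O(c^{2/3})}$? We do not prove an upper bound matching Theorem 4.
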